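\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Price of EM Weights: A Sharp Threshold for Model Aggregation in Personalized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Personalized Federated Learning (PFL), a client must decide how much weight to give to each neighbor. The pFedWN framework for device-to-device (D2D) networks obtains these weights from the Expectation-Maximization (EM) algorithm. However, EM fits a mixture of \emph{distributions}, while the weights are used to average \emph{parameters}. We ask how much worse this average can be than the best single neighbor, and we answer the question at the population level for linear regression with Gaussian data. Let the best of $M$ neighbors have mean squared error $V$, in the units of the E-step. When EM fits the weights of the received models, the worst-case error of the average is bounded, uniformly in $M$ and in the dimension, if $V<2\sqrt2-1$. Above this threshold it is $M^{2\chi+o(1)}$, where $\chi=1-4/((V-1)(V+3))$ for $V\le3$ and $\chi=1-1/V$ for $V\ge3$. For fixed $M$ and $V\to\infty$, the worst-case ratio to the best neighbor tends to $(\mu+\sqrt{1+\mu^2})^2$, where $\mu=(M-1)/\pi$. When EM also refits its components on the client's data, as pFedWN prescribes, the bounded regime disappears: with noiseless labels the worst case is $\Theta(M^2)$ for every $V>0$. Consequently, fixing the components and dividing the loss by the best neighbor's error gives a constant-factor guarantee for any number of neighbors.
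\end{abstract}

\section{Introduction}
Clients in a federated network rarely share one data distribution, so PFL trains a separate model for each of them. In a server-free network, a target client receives the models of nearby devices and combines them with its own. The value of this collaboration depends on the aggregation weights.

Ni, Ghazikor and Hashemi \cite{ni} proposed a two-step method for D2D networks, called pFedWN. The target client first keeps the neighbors whose links are reliable. It then treats its data as a mixture of their distributions, estimates the mixing proportions by EM, and averages their parameter vectors with these proportions. The first step looks only at the channel, so a selected neighbor may hold an arbitrarily poor model, and it is left to EM to suppress it. The convergence analysis in \cite{ni} does not show whether EM does so. It applies to arbitrary weights, and its error floor grows with the distance between the clients' models.

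There is a reason for doubt. A very poor model does little harm to a mixture likelihood, and it earns weight on the few samples that it happens to fit. In a parameter average, that small weight is multiplied by a large distance. This leads to our question: \emph{How much worse than the best single neighbor can the EM-weighted model be?}

In this paper, we answer it for linear regression with Gaussian data. We give EM the exact distribution of the target client. Selecting the best neighbor would then be trivial, so any loss is due to the weighting rule itself. Let $V$ be the mean squared error of the best of $M$ neighbors. Our contributions are the following:
\begin{itemize}
\item For EM with fixed components, we determine the growth exponent in $M$ of the worst-case error for every $V$ (Theorem~\ref{thm:main}). There are three regimes, separated by $V=2\sqrt2-1$ and $V=3$. In the first, the error is bounded however many poor neighbors are selected. In the other two, it can grow polynomially while the best neighbor receives weight zero.
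\item We find the exponent at every prescribed noise level when $V\le3$ (Theorem~\ref{thm:noise}). When the loss matches the noise variance, the threshold moves from $1.8284$ to $1.8338$. Below it, even the \emph{excess} error is within a constant factor of that of the best neighbor.
\item For each fixed $M$, we find the exact worst-case ratio as $V\to\infty$ (Theorem~\ref{thm:fixed}). It is approximately $1.87$, $3.32$ and $5.46$ for two, three and four neighbors.
\item For the full iteration of \cite{ni}, which also refits the components, we show that the worst case with noiseless labels is $\Theta(M^2)$ for every $V>0$ (Theorem~\ref{thm:refit}).
\end{itemize}

\noindent\textbf{Organization.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the problem and the results, which Section~\ref{sec:num} evaluates. Section~\ref{sec:conc} concludes. The proofs are in the appendices.

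\section{Related Works}\label{sec:related}
\textbf{Weight Assignment in Personalized Federated Learning.}
The EM step of pFedWN is adapted from FedEM \cite{marfoq}, which models each client as a mixture of shared components. FedeRiCo \cite{sui} uses one latent variable per client. Its authors point out that FedEM assigns individual samples during training but predicts with client-level weights, and this is the mismatch that we quantify. Both papers prove convergence to stationary points of a likelihood. EM has also been analyzed without a generative model, with a soft-min loss as its target \cite{ghosh}. When a client really is a mixture of tasks, Salehi et al.\ \cite{salehi} give conditions under which its squared-loss optimum is the corresponding average of the task parameters. Excess risk bounds are available for other weighting rules, based on kernel mean embeddings \cite{fermanian} or on merging a federated and a local model \cite{zou}. In contrast, we bound the risk of the EM-weighted average, for a client that is not a mixture of its neighbors.

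\textbf{Likelihood-Based Model Combination.}
Maximum-likelihood weights for fixed components are also known as optimal prediction pools \cite{geweke} and as stacking weights \cite{yao}. Their optimality conditions, from which our proofs start, are classical \cite{bell,lindsay}. Known guarantees for mixture aggregation, such as \cite{dalalyan,compton}, concern the Kullback--Leibler or Hellinger error of the mixture density. These errors do not control its mean when components may be arbitrarily far away. The closest result to ours is due to Yao et al.\ \cite{yao}. They show that, under a separation condition, weighting each model by its probability of fitting a sample best is nearly optimal in likelihood. Weights of that kind go back to Bunn \cite{bunn}. We use this connection in Theorem~\ref{thm:fixed} and compute the exact worst-case risk of such weights.

\textbf{Temperature in Aggregation.}
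Aggregation with exponential weights is suboptimal at low temperatures \cite{lecue}, and it was recently shown to be optimal in expectation at a sufficiently high constant temperature \cite{hogsgaard}. That rule exponentiates the total loss of a model, and its failures are finite-sample effects. EM exponentiates the loss of each sample separately, and the threshold found here occurs with unlimited data. We are not aware of an earlier bound on the risk of the EM-weighted average in terms of the best component alone.

\section{System Model}\label{sec:model}
\subsection{D2D Learning Model}
A target client has selected $M\ge2$ neighbors, with models $\theta_1,\dots,\theta_M\in\mathbb{R}^d$. Given weights $w$ in the probability simplex, it forms $\bar\theta=\sum_m w_m\theta_m$. (In \cite{ni}, the models and weights are written $\omega_m$ and $\pi_{nm}$.) We work under two assumptions.
\begin{itemize}
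\item \textbf{Assumption 1} (Target data). \emph{The data satisfy $y=\ip{\theta_*}{x}+\sigma\xi$, where $x\sim\mathcal N(0,\Sigma)$ and $\xi\sim\mathcal N(0,1)$ are independent, $\Sigma\succ0$ and $\sigma\ge0$. Averages over the client's data are exact expectations.}
\item \textbf{Assumption 2} (Neighbors and loss). \emph{The models $\theta_m$ are arbitrary fixed vectors, and the loss is $\ell(\theta;x,y)=\frac12(y-\ip{\theta}{x})^2$.}
\end{itemize}
Define the risk $\risk(\theta)=\E(y-\ip{\theta}{x})^2$, and number the neighbors so that
\[
V:=\min_m\risk(\theta_m)=\risk(\theta_1).
\]
If EM uses the loss $\ell/\tau$ with a temperature $\tau>0$, all results hold after dividing $\risk$, $V$ and $\sigma^2$ by $\tau$.

In each round, pFedWN takes $E$ local gradient steps of size $\eta$. It then mixes the result with $\bar\theta$ in proportions $\alpha$ and $1-\alpha$. For $0\le\alpha<1$ and $0<\eta\le1/\|\Sigma\|$, this affine recursion converges to the point $\theta^\infty$ given by
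\[
\theta^\infty-\theta_*=(1-\alpha)\bigl(I-\alpha(I-\eta\Sigma)^E\bigr)^{-1}(\bar\theta-\theta_*).
\]
The matrix applied to $\bar\theta-\theta_*$ commutes with $\Sigma$ and has eigenvalues in $[1-\alpha,1]$. Hence
\begin{equation}\label{eq:limit}
(1-\alpha)^2\,\risk(\bar\theta)\le\risk(\theta^\infty)\le\risk(\bar\theta).
\end{equation}
The thresholds and exponents that we prove for $\bar\theta$ therefore hold for $\theta^\infty$ as well.

\subsection{EM-Based Weight Assignment}
Let $g=(\xi,\Sigma^{-1/2}x)$, a standard Gaussian vector in $\mathbb{R}^{d+1}$. We denote the coordinate vectors by $e_0,\dots,e_d$ and the Euclidean norm by $|\cdot|$. Put
\[
v_m=\bigl(\sigma,\Sigma^{1/2}(\theta_*-\theta_m)\bigr),\qquad z_m=\ip{v_m}{g},\qquad p_m=e^{-z_m^2/2},\qquad p=\sum_m w_mp_m .
\]
Then $z_m$ is the residual of neighbor $m$ and $\risk(\theta_m)=|v_m|^2$. Moreover, $\risk(\bar\theta)=|\bar v|^2$ with $\bar v=\sum_m w_mv_m$. An instance is thus any list of vectors whose zeroth coordinates equal $\sigma$. The E-step and the weight update are
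\[
\lambda_m=w_mp_m/p,\qquad w_m\leftarrow\E\lambda_m .
\]

\textbf{Fixed components.}
If only the weights are updated, the iteration converges from any positive start to a maximizer of $\E\log p$ over the simplex \cite{csiszar}. We call any such maximizer the \emph{EM weights}. For a set $F$ of neighbors, $w(F)$ denotes its total weight.

\textbf{Refitted components.}
Algorithm~1 of \cite{ni} also replaces the client's copy of each $\theta_m$ by a minimizer of $\E[\lambda_m\ell(\theta;x,y)]$. The copies serve only to compute the weights, and the neighbors' own models are averaged. We analyze this version for $\sigma=0$ and a uniform prior. Since $\lambda_m>0$, the first M-step moves every copy to $\theta_*$. The weights then stop changing, so the output is
\begin{equation}\label{eq:refit}
\hat w_m=\E\Bigl[\frac{p_m}{p_1+\dots+p_M}\Bigr].
\end{equation}

\section{Problem Formulation and Main Results}\label{sec:main}
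\subsection{Problem Formulation}
Let $\Psi_\sigma(M,V)$ be the supremum of $\risk(\bar\theta)$ under the EM weights. The supremum is over all dimensions and all instances with $M$ neighbors, noise level $\sigma$ and best risk $V$. Our main object is
\[
\Psi(M,V)=\sup_{0\le\sigma\le\sqrt V}\Psi_\sigma(M,V).
\]
We define $\hat\Psi(M,V)$ in the same way for $\sigma=0$ and the weights \eqref{eq:refit}. Identical neighbors show that all three quantities are at least $V$. Since $M-1$ of the models are unbounded, even finiteness requires proof.

The analysis starts from the optimality conditions \cite{bell,lindsay}. All lemmas in this section are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:kkt}
A vector $w$ in the simplex maximizes $\E\log p$ if and only if
\begin{equation}\label{eq:kkt}
\E[p_m/p]\le1\quad\text{for all }m.
\end{equation}
In that case $\E\lambda_m=w_m$ for all $m$, and for all $B>0$ and $0<s<1$,
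\begin{equation}\label{eq:tight}
w\{m:|v_m|\ge B\}\le\frac{V}{2\log(1/s)}+s+\frac1{Bs^2}.
\end{equation}
The maximizer is unique if $v_m\ne\pm v_j$ for all $m\ne j$.
\end{lemma}

We use the squared loss because the corresponding worst case for cross-entropy is infinite, already for $M=2$. To see this, let $\varsigma$ be the logistic function. Take $x\sim\mathcal N(0,1)$ and $\Prob(y\mid x)=\varsigma(yx)$ for $y=\pm1$, with $\theta_1=c\in(0,1)$ and $\theta_2\to\infty$. Condition \eqref{eq:kkt} holds with $p_m=\varsigma(\theta_myx)$, by the same proof. If $w_2\to0$ along a subsequence, Fatou's lemma gives $\E[\varsigma(|x|)/\varsigma(c|x|)]\le1$, which is false. Hence $\bar\theta\to\infty$, and its cross-entropy diverges.

\subsection{Growing Number of Neighbors}
Let $r=\sqrt{V-\sigma^2}$ and
\[
J(t)=\sigma^2+t^2+\sigma^2(t-r)^2 .
\]
This function increases on $[r,\infty)$, and $J(r)=V\le(1+V)^2/4$. So there is a unique $t_*\ge r$ with $J(t_*)=(1+V)^2/4$. We define
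\begin{equation}\label{eq:A}
A_\sigma(V)=\sigma^2+t_*^2,\qquad\text{so that}\qquad A_\sigma(V)\le A_0(V)=\frac{(1+V)^2}{4}.
\end{equation}
The main theorem rests on four lemmas about the EM weights. The first compares each neighbor directly with the best one.

\begin{lemma}\label{lem:holder}
If $0<b\le1$ and $bV<1$, then
\[
\risk(\bar\theta)\le\frac{M^{2-2b}}{b(1-bV)} .
\]
In particular, $\risk(\bar\theta)\le4VM^{2-1/V}$ for $V\ge1/2$.
\end{lemma}

The main difficulty in improving this bound is that EM may give the best neighbor no weight. The next lemma shows that, in every direction, a fixed amount of weight must still lie on neighbors whose error in that direction is small.

\begin{lemma}\label{lem:direction}
For every $e\in\mathbb{R}^{d+1}$ and $0<\epsilon<1$,
\[
w\Bigl\{m:|\ip{v_m}{e}|\le(1+2\epsilon)\sqrt{A_\sigma(V)}\,|e|\Bigr\}\ge\frac{\epsilon^{3/2}}{3\sqrt{1+V}} .
\]
\end{lemma}

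Gaussian isoperimetry turns this into dimension-free bounds on the weight of distant neighbors.

\begin{lemma}\label{lem:tails}
Fix $V_0,A,\nu>0$ with $\nu(A-1)<1$. There is a constant $C=C(V_0,A,\nu)$ such that every instance with $V\le V_0$ and $A_\sigma(V)\le A$ satisfies
\[
w\{m:|v_m|\ge R\}\le CR^{-\nu}\quad\text{for all }R>0,\qquad w_m|v_m|^{1+\nu}\le C\quad\text{for all }m.
\]
\end{lemma}

The last lemma supplies matching instances.

\begin{lemma}\label{lem:lower}
Let $V>1$ and $0\le\sigma\le\sqrt V$. Suppose that $t\ge r$ and $\nu>0$ satisfy
\[
J(t)<\min\Bigl\{\frac{(1+V)^2}{4},\,1+V\Bigr\},\qquad \nu(\sigma^2+t^2-1)>1 .
\]
Then, for all large $M$, there is an instance with noise level $\sigma$ and best risk $V$ whose EM weights are unique and satisfy $w_1=0$ and $\risk(\bar\theta)\ge cM^{2-2\nu}$. The dimension and the constant $c>0$ do not depend on $M$.
\end{lemma}

Informally, these instances contain two further groups of neighbors. A small group of mediocre models forms a mixture with a higher likelihood than the best model, and displaces it. On rare samples, however, all members of this group fail together. A large group of very poor models collects those samples and pulls the average away.

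\begin{theorem}\label{thm:main}
Under Assumptions 1 and 2, for every fixed $V>0$ we have $\Psi(M,V)=M^{2\chi(V)+o(1)}$ as $M\to\infty$, where
\[
\chi(V)=\begin{cases}
0, & V\le2\sqrt2-1,\\[3pt]
1-\dfrac{4}{(V-1)(V+3)}, & 2\sqrt2-1\le V\le3,\\[9pt]
1-\dfrac1V, & V\ge3.
\end{cases}
\]
Moreover, $\sup_M\Psi(M,V)<\infty$ for $V<2\sqrt2-1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The exponent $\chi$ is attained with noiseless labels. One might therefore suspect that the failure comes from a mismatch between the noise variance and the unit variance implicit in the loss. The next theorem rules this out.

\begin{theorem}\label{thm:noise}
Under Assumptions 1 and 2, the following statements hold.
\begin{enumerate}
\item[(a)] Let $0<V\le3$ and $\sigma^2\le V$. If $A_\sigma(V)<2$, then $\sup_M\Psi_\sigma(M,V)<\infty$. Otherwise,
\[
\Psi_\sigma(M,V)=M^{2-2/(A_\sigma(V)-1)+o(1)} .
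\]
\item[(b)] Let $\sigma=1$, and let $r_c$ be the positive root of $r^4+8r-8=0$. For every $V_0<1+r_c^2$ there is a constant $C(V_0)$ such that all instances with $V\le V_0$ satisfy
\[
\risk(\bar\theta)-\risk(\theta_*)\le C(V_0)\min_m\bigl(\risk(\theta_m)-\risk(\theta_*)\bigr).
\]
For every $V>1+r_c^2$, the quantity $\Psi_1(M,V)$ grows at least as a positive power of $M$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Fixed Number of Neighbors and Refitted Components}
Interference limits the number of reliable links, and the learning experiments of \cite{ni} use two to four selected neighbors. For fixed $M$, we obtain the exact constant in the limit where the errors are large compared with the temperature. Define
\[
\mu=\frac{M-1}{\pi},\qquad \rho_M=\mu+\sqrt{1+\mu^2}.
\]

\begin{theorem}\label{thm:fixed}
Under Assumptions 1 and 2, for every $M\ge2$,
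\[
\lim_{V\to\infty}\frac{\Psi(M,V)}{V}=\rho_M^2 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

Refitting the components leaves this constant unchanged, but it removes the bounded regime.

\begin{theorem}\label{thm:refit}
Under Assumptions 1 and 2, for all $M\ge2$ and $V>0$,
\[
\frac{(M-1)^2}{4}\le\hat\Psi(M,V)\le\bigl(\rho_M\sqrt V+2(M-1)\bigr)^2 .
\]
Moreover, $\hat\Psi(M,V)/V\to\rho_M^2$ as $V\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\section{Numerical Evaluation}\label{sec:num}
This section evaluates the formulas above; it involves no simulation.

\begin{table}[h]
\centering
\caption{Exponent of $M$ in the worst-case risk (top) and limiting worst-case ratio (bottom)}
\label{tab:values}
\begin{tabular}{lccccc}
\toprule
Best risk $V$ & $1.5$ & $1.8$ & $2$ & $2.5$ & $3$\\
\midrule
Fixed components, worst $\sigma$ & $0$ & $0$ & $0.400$ & $1.030$ & $1.333$\\
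Fixed components, $\sigma=1$ & $0$ & $0$ & $0.384$ & $1.012$ & $1.314$\\
Refitted components, $\sigma=0$ & $2$ & $2$ & $2$ & $2$ & $2$\\
\midrule
Number of neighbors $M$ & $2$ & $3$ & $4$ & $10$ & $20$\\
\midrule
$\rho_M^2$ & $1.87$ & $3.32$ & $5.46$ & $34.8$ & $148.3$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Impact of the noise level.}
Table~\ref{tab:values} shows that a loss matched to the noise variance changes little. The threshold moves only from $2\sqrt2-1\approx1.8284$ to $1+r_c^2\approx1.8338$. In the matched case, the guarantee is lost once the best neighbor's error exceeds the Bayes error by about $83.4\%$.

\textbf{Choice of the temperature.}
The E-step already evaluates every received model, so the client knows $V$. Suppose that it keeps the components fixed and uses the temperature $\tau=cV$. By Theorem~\ref{thm:main} and \eqref{eq:limit}, the ratio $\risk(\theta^\infty)/V$ is bounded over all networks if $c>1/(2\sqrt2-1)\approx0.547$, and it is unbounded if $c$ is below this value. In particular, $\tau=V$ gives an absolute constant and requires no additional communication.

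\section{Conclusion}\label{sec:conc}
We determined the cost of using EM mixture weights to average the parameters of linear models. With fixed components, the cost is bounded below a sharp threshold on the best neighbor's error, and it is polynomial in the number of neighbors above it. Refitting the components removes the bounded regime. Our results concern population weights and Gaussian data, and they leave finite-sample bounds and refitting with noisy labels open. We also do not know the exact exponent for a prescribed $\sigma>0$ when $V>3$, or whether the $M^{o(1)}$ bound at the threshold itself can be replaced by a constant.

\appendices
\section{Proofs of the Lemmas}\label{app:lemmas}
We repeatedly use the identity $\E e^{-g^\top Qg/2}=\det(I+Q)^{-1/2}$, valid for symmetric $Q$ with $I+Q\succ0$. In particular, $\E p_m=(1+|v_m|^2)^{-1/2}$.

\begin{proof}[Proof of Lemma~\ref{lem:kkt}]
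Since $-\max_m z_m^2/2\le\log p\le0$, the objective is finite and continuous, so a maximizer $w$ exists. For $0<t\le1/2$, the variable $t^{-1}\log(1+t(p_m/p-1))$ has nonpositive mean and is at least $-2\log2$. It increases to $p_m/p-1$ as $t\downarrow0$, which gives \eqref{eq:kkt}. Conversely, \eqref{eq:kkt} and Jensen's inequality give $\E\log(p'/p)\le0$ for every other mixture $p'$. Finally, $\E\lambda_m\le w_m$ and both sides sum to one, so $\E\lambda_m=w_m$.

For \eqref{eq:tight}, let $q=\sum_{|v_m|\ge B}w_mp_m$. Then $q\le p$ and $\E q\le1/B$. The weight in question equals
\[
\E[q/p]\le\Prob(p<s^2)+\frac1{Bs^2}\le\Prob(p_1<s)+\Prob(p_1/p>1/s)+\frac1{Bs^2}.
\]
Now apply Markov's inequality to $z_1^2$ and to $p_1/p$.

Strict concavity of the logarithm makes the optimal function $p$ unique. If the $v_m$ are distinct up to sign, then on a generic line through the origin the $p_m$ are functions $e^{-a_mt^2}$ with distinct $a_m$. These are linearly independent, so $w$ is unique.
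\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:holder}]
Let $c_m=\E[\lambda_mp_1/p]$. Then $\sum_mc_m\le1$ by \eqref{eq:kkt}, and $\E[\lambda_m^2p_1/p_m]=w_mc_m$. Put $a=b/(1+b)\le1/2$. Since $\lambda_m\le1$, H\"older's inequality gives
\[
w_m\le\E\lambda_m^{2a}=\E\Bigl[\Bigl(\frac{\lambda_m^2p_1}{p_m}\Bigr)^a\Bigl(\frac{p_m}{p_1}\Bigr)^a\Bigr]\le(w_mc_m)^a\bigl(\E(p_m/p_1)^b\bigr)^{1-a}.
\]
Thus $w_m\le c_m^b\,\E(p_m/p_1)^b$. Furthermore,
\[
\E(p_m/p_1)^b=\bigl[(1+b|v_m|^2)(1-bV)+b^2\ip{v_1}{v_m}^2\bigr]^{-1/2}.
\]
Hence $w_m|v_m|\le c_m^b/\sqrt{b(1-bV)}$. Summing over $m$ and using $\sum_mc_m^b\le M^{1-b}$ proves the bound. The last claim is the case $b=1/(2V)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:direction}]
Let $S=I+v_1v_1^\top$ and $h(n)=\frac12\sqrt{(1+V)\,n^\top Sn}$.

\emph{Step 1: A bound in terms of $h$.} We show that for every vector $n$,
\begin{equation}\label{eq:slab}
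w\{m:|\ip{v_m}{n}|\le(1+2\epsilon)h(n)\}\ge\frac{\epsilon^{3/2}}{3\sqrt{1+V}} .
\end{equation}
The case $n=0$ is trivial. Otherwise, normalize $n^\top Sn=1$ and write $h=h(n)=\sqrt{1+V}/2$. Let $\E_1$ denote expectation under $g\sim\mathcal N(0,S^{-1})$. This law has density $2hp_1$ with respect to the standard one, so \eqref{eq:kkt} gives $\E_1[1/p]\le2h$.

Under this law, $\zeta=\ip{Sn}{g}$ is standard normal and independent of $g-\zeta n$. For all real $a$ and $c$,
\[
\frac1{\sqrt{2\pi}}\int e^{-\epsilon\zeta^2/2-(a\zeta+c)^2/2}\,d\zeta\le\frac1{\sqrt{\epsilon+a^2}} .
\]
Conditioning on $g-\zeta n$ therefore gives $\E_1[p_me^{(1-\epsilon)\zeta^2/2}]\le(\epsilon+\ip{v_m}{n}^2)^{-1/2}$. By the Cauchy--Schwarz inequality,
\[
\frac2{1+\epsilon}=\bigl(\E_1e^{(1-\epsilon)\zeta^2/4}\bigr)^2\le\E_1[1/p]\;\E_1\bigl[p\,e^{(1-\epsilon)\zeta^2/2}\bigr]\le2h\sum_m\frac{w_m}{\sqrt{\epsilon+\ip{v_m}{n}^2}} .
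\]
If $\delta$ is the left side of \eqref{eq:slab}, it follows that
\[
\frac1{(1+\epsilon)h}\le\frac{\delta}{\sqrt\epsilon}+\frac1{(1+2\epsilon)h}.
\]
Hence $\delta\ge\epsilon^{3/2}/(6h)$, which is \eqref{eq:slab}.

\emph{Step 2: Using the common coordinate $\sigma$.} The function $h$ is the support function of the ellipsoid $\mathcal E=\{u:u^\top S^{-1}u\le(1+V)/4\}$. Let $\mathcal K=\mathcal E\cap\{|u_0|\le\sigma\}$. We claim that $|u|^2\le A_\sigma(V)$ on $\mathcal K$. For $u=(u_0,u')\in\mathcal K$, put $s=|u_0|$ and $t=|u'|$. Then
\[
J(t_*)\ge(1+V)\,u^\top S^{-1}u=(1+V)|u|^2-\ip{u}{v_1}^2\ge s^2+t^2+(\sigma t-rs)^2 ,
\]
where we used $|\ip{u}{v_1}|\le\sigma s+rt$. If $s^2+t^2>\sigma^2+t_*^2$, then $t>t_*$ and $\sigma t-rs\ge\sigma(t_*-r)\ge0$. The right side would then exceed $J(t_*)$. This proves the claim.

If the relative interiors of two convex sets meet, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained \cite[Cor.~16.4.1]{rockafellar}. Here both relative interiors contain the origin. So we can write $e=n+ce_0$ with
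\[
h(n)+\sigma|c|=\max_{u\in\mathcal K}\ip{u}{e}\le\sqrt{A_\sigma(V)}\,|e| .
\]
Every $m$ counted in \eqref{eq:slab} satisfies $|\ip{v_m}{e}|\le(1+2\epsilon)h(n)+\sigma|c|$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
Put $\kappa=\nu/(1+\nu)$, so that $\kappa<1$ and $\kappa A<1$. All constants below depend only on $V_0$, $A$ and $\nu$. We regard $p$ as a function on $\mathbb{R}^{d+1}$.

\emph{Step 1: A negative moment of $p$.} We show that
\begin{equation}\label{eq:negative}
\E\,p(Tg)^{-\kappa}\le C_1\quad\text{for every matrix $T$ with }\|T\|\le1 .
\end{equation}
Choose $\epsilon\in(0,1)$ so that $a=(1+2\epsilon)\sqrt A$ satisfies $\kappa a^2<1$, and let $\delta=\epsilon^{3/2}/(3\sqrt{1+V_0})$. By \eqref{eq:tight}, there is a constant $B$ with $w\{m:|v_m|\ge B\}\le\delta/4$. By Markov's inequality, the closed set
\[
G=\Bigl\{u:\sum_{|v_m|<B}w_m\ip{v_m}{Tu}^2\le2B^2\Bigr\}
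\]
has standard Gaussian measure at least $1/2$. Let $D$ be the distance from $g$ to $G$, attained at $u\in G$. The Gaussian isoperimetric inequality \cite{borell} implies, for any set of measure at least $1/2$, that $\Prob(D>t)\le e^{-t^2/2}$ for all $t\ge0$.

By Lemma~\ref{lem:direction} with $e=T(g-u)$, the neighbors with $|\ip{v_m}{T(g-u)}|\le aD$ have weight at least $\delta$. Discard those with $|v_m|\ge B$. Then discard those with $|\ip{v_m}{Tu}|>K$, where $K=B\sqrt{8/\delta}$. Each step removes weight at most $\delta/4$, the second because $u\in G$. Therefore
\[
p(Tg)\ge\frac\delta2\,e^{-(K+aD)^2/2}.
\]
Since $\kappa a^2<1$, the tail bound on $D$ gives \eqref{eq:negative}.

\emph{Step 2: Tilting by one neighbor.} For $b>0$, weighting the law of $g$ by $p_m^b$ and normalizing gives a centered Gaussian law with covariance $(I+bv_mv_m^\top)^{-1}\preceq I$. Hence \eqref{eq:negative} implies
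\begin{equation}\label{eq:tilt}
\E[p_m^b\,p^{-\kappa}]\le C_1(1+b|v_m|^2)^{-1/2}.
\end{equation}
Taking $b=\kappa$, we get
\[
w_m=\E\lambda_m\le\E\lambda_m^\kappa\le C_1w_m^\kappa(1+\kappa|v_m|^2)^{-1/2}.
\]
Since $1/(1-\kappa)=1+\nu$, this is the second bound of the lemma.

For the first bound, let $q=\sum_{|v_m|\ge R}w_mp_m$, and let $W=\E[q/p]$ be the weight in question. For $s>0$, \eqref{eq:negative} and \eqref{eq:tilt} with $b=1$ give
\[
W\le\Prob(p<s)+s^{\kappa-1}\E[q\,p^{-\kappa}]\le C_1s^\kappa+C_1s^{\kappa-1}W/R .
\]
The choice $s^{1-\kappa}=2C_1/R$ yields $W\le2C_1(2C_1/R)^\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Put $\beta=(1+V)/2>1$ and $b=\sqrt{\beta-1}$. Take orthonormal vectors $e_0,e_1,f_1,\dots,f_k,n_1,n_2,n_3$, where $k$ is fixed in Step~1. Let $u=\sigma e_0+te_1$ and $N=M-2k-1$. The instance consists of
\begin{itemize}
\item the best neighbor $v_1=\sigma e_0+re_1$;
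\item $2k$ \emph{core} neighbors $u\pm bf_j$, for $1\le j\le k$;
\item $N$ \emph{far} neighbors $\sigma e_0+N(n_1+n_2\cos\phi_j+n_3\sin\phi_j)$, where $\phi_j=2\pi j/N$ and $1\le j\le N$.
\end{itemize}
For large $N$, these vectors are distinct up to sign and $v_1$ is the shortest. Let $q_k$ and $q_F$ be the averages of $p_m$ over the core and over the far neighbors, and let $Z=\ip{u}{g}$.

\emph{Step 1: The core displaces the best neighbor.} For $0\le s\le1$, the assumption $J(t)<1+V$ gives
\begin{equation}\label{eq:det}
\E[p_1e^{sZ^2/2}]=\det(I+v_1v_1^\top-suu^\top)^{-1/2}=(1+V-sJ(t))^{-1/2}<\infty .
\end{equation}
By the law of large numbers, $q_k\to\beta^{-1/2}e^{-Z^2/(2\beta)}$ almost surely as $k\to\infty$. By the inequality of arithmetic and geometric means,
\[
\frac{p_1}{q_k}\le p_1e^{Z^2/2}\,Y_k,\qquad Y_k=\exp\Bigl(\frac{b^2}{2k}\sum_{j=1}^k\ip{f_j}{g}^2\Bigr).
\]
The variable $Y_k$ is independent of $(z_1,Z)$ and tends to $e^{b^2/2}$ almost surely. For $k>b^2$, its mean is $(1-b^2/k)^{-k/2}$, which has the same limit. The generalized dominated convergence theorem and \eqref{eq:det} now give
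\[
\lim_{k\to\infty}\E[p_1/q_k]=\beta^{1/2}\bigl(2\beta-J(t)/\beta\bigr)^{-1/2}=\bigl(2-J(t)/\beta^2\bigr)^{-1/2}<1,
\]
because $J(t)<\beta^2$. Fix $k$ with $\E[p_1/q_k]<1$.

\emph{Step 2: Identifying the weights.} First omit $v_1$. The EM weights of the remaining instance are unique. They are therefore invariant under signed permutations of the $f_j$ and under rotation by $2\pi/N$ in the plane of $n_2$ and $n_3$. So the optimal mixture has the form $p=(1-W)q_k+Wq_F$. The best risk of this smaller instance is bounded in $N$, so \eqref{eq:tight} shows that $W\to0$. For large $N$, we thus have
\[
\E[p_1/p]\le\frac{\E[p_1/q_k]}{1-W}<1 .
\]
By Lemma~\ref{lem:kkt}, these weights together with $w_1=0$ are the unique EM weights of the full instance.

\emph{Step 3: The weight of the far neighbors.} Let $H$ be the event that
\[
|\ip{n_1}{g}|\le\tfrac12,\qquad1\le\ip{n_2}{g}^2+\ip{n_3}{g}^2\le4,\qquad\max_{j\le k}|\ip{f_j}{g}|\le1 .
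\]
It is independent of $(g_0,Z)$, and its probability is a positive constant. On $H\cap\{\sigma|g_0|\le N/2\}$, the function
\[
\phi\mapsto\sigma g_0+N\ip{n_1+n_2\cos\phi+n_3\sin\phi}{g}
\]
has a zero and is $2N$-Lipschitz. Some $\phi_j$ lies within $\pi/N$ of this zero, modulo $2\pi$. Hence $q_F\ge c_0/N$ on this event, where $c_0=e^{-2\pi^2}$.

Suppose that, in addition, $|Z|\ge L_N:=b+\sqrt{2\log(N^{1+\nu}/c_0)}$. Then
\[
q_k\le e^{-(|Z|-b)^2/2}\le c_0N^{-1-\nu}\le N^{-\nu}q_F,
\]
and so $p\le(N^{-\nu}+W)q_F$. Since $\E[q_F/p]\le1$ by \eqref{eq:kkt}, we conclude that
\[
N^{-\nu}+W\ge\Prob(H)\bigl(\Prob(|Z|\ge L_N)-\Prob(\sigma|g_0|>N/2)\bigr)=N^{-(1+\nu)/|u|^2+o(1)} .
\]
The assumption on $\nu$ says that $(1+\nu)/|u|^2<\nu$. Thus $W\ge N^{-\nu}$ for large $N$, and $|\bar v|\ge\ip{\bar v}{n_1}=NW\ge N^{1-\nu}$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:noise}}\label{app:main}
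\begin{proof}[Proof of Theorem~\ref{thm:noise}(a)]
Let $A=A_\sigma(V)$. If $A<2$, Lemma~\ref{lem:tails} applies with some $\nu>1$, and
\begin{equation}\label{eq:bounded}
|\bar v|\le\sum_mw_m|v_m|\le1+\int_1^\infty CR^{-\nu}\,dR=1+\frac{C}{\nu-1}.
\end{equation}
If $A\ge2$, take any $0<\nu<1/(A-1)$, so that $\nu<1$. We use the first bound of Lemma~\ref{lem:tails} for the neighbors with $|v_m|\le M$, and the second for the others. This gives
\[
|\bar v|\le\int_0^MCR^{-\nu}\,dR+M\cdot CM^{-\nu}=O(M^{1-\nu}).
\]
Letting $\nu\uparrow1/(A-1)$ proves the upper bound.

For $A=2$, the lower bound is trivial. If $A>2$, then $V>1$ by \eqref{eq:A}, and hence $t_*>r$. Since $V\le3$, we have $(1+V)^2/4\le1+V$. So Lemma~\ref{lem:lower} applies to every $t\in[r,t_*)$. Letting $t\uparrow t_*$ and $\nu\downarrow1/(A-1)$ proves the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V\le3$. By \eqref{eq:A}, the upper bounds just proved hold with $A=(1+V)^2/4$, uniformly in $\sigma$. The case $\sigma=0$ of Theorem~\ref{thm:noise}(a) matches them. It remains to note that $A-1=(V-1)(V+3)/4$, and that $A<2$ exactly when $V<2\sqrt2-1$.

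For $V>3$, the upper bound is Lemma~\ref{lem:holder} with $b\uparrow1/V$. The lower bound is Lemma~\ref{lem:lower} with $\sigma=0$, $t^2\uparrow1+V$ and $\nu\downarrow1/V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}(b)]
For $\sigma=1$, we have $\risk(\theta_*)=1$ and $V=1+r^2$. Solving for $t_*$ gives
\[
t_*=\frac r2\Bigl(1+\sqrt{1+r^2/2}\Bigr).
\]
So $A_1(V)=1+t_*^2$ increases with $V$, and it equals $2$ exactly when $r^4+8r-8=0$. Polynomial growth follows from part~(a) for $1+r_c^2<V\le3$, and from Lemma~\ref{lem:lower} with $t=r$ for $V>3$.

Write $v_m=(1,v_m')$, $\bar v=(1,\bar v')$ and $g=(g_0,g')$. We must show that $|\bar v'|^2\le C(V_0)r^2$. For $5/4\le V\le V_0$, this follows from \eqref{eq:bounded} with $A=A_1(V_0)<2$, since $r^2\ge1/4$.

Now let $V\le5/4$. Lemma~\ref{lem:tails} with $A=81/64$ and $\nu=3$ shows that $\sum_mw_m|v_m|^2\le C_2$, an absolute constant. The function $L=p\,e^{g_0^2/2}$ is a probability density with respect to the law of $g$. Under its $m$-th component, $g'$ is standard Gaussian and $g_0=\xi'-\ip{v_m'}{g'}$, where $\xi'$ is an independent standard normal variable. By $\log L\le2(\sqrt L-1)$ and the optimality of $w$,
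\[
\E(\sqrt L-1)^2=2-2\E\sqrt L\le-\E\log L\le-\E\log\bigl(p_1e^{g_0^2/2}\bigr)=\frac{r^2}{2}.
\]
Assume $\bar v'\ne0$, and let $f=g_0\ip{\bar v'}{g'}/|\bar v'|$. Then $\E f=0$, $\E f^2=1$, $\E[fL]=-|\bar v'|$ and $\E[f^2L]\le1+3C_2$. By the Cauchy--Schwarz inequality,
\[
|\bar v'|^2=\bigl(\E[f(L-1)]\bigr)^2\le\E\bigl[f^2(\sqrt L+1)^2\bigr]\;\E(\sqrt L-1)^2\le(2+3C_2)\,r^2 .\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{thm:fixed} and \ref{thm:refit}}\label{app:fixed}
\begin{proof}
\emph{Step 1: A geometric inequality.} Fix a unit vector $e$. Define $\gamma\in[0,\pi/2]$ by $|\ip{v_1}{e}|=\sqrt V\cos\gamma$, and let
\[
D_m=\bigl(\ip{v_m}{e}-\sqrt V\cos\gamma\bigr)_+ .
\]
We claim that for every $m$ and every $c\ge0$,
\begin{equation}\label{eq:geometry}
D_m\,\Prob(z_m^2-z_1^2\le c^2)\le\frac{\sqrt V(1+\sin\gamma)}{\pi}+c\sqrt{8/\pi}.
\end{equation}
We may assume $D_m>0$, so that $v_m\ne\pm v_1$.

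First let $c=0$, and scale so that $V=1$. If $v_m$ is parallel to $v_1$, then $|v_m|>1$ and the probability is zero. Otherwise it equals $\psi/\pi$, where $\psi$ is the angle between $v_m-v_1$ and $v_m+v_1$. Since $|v_m|\ge|v_1|$, we have $0<\psi\le\pi/2$. By the inscribed angle theorem, the circle through $v_1$, $-v_1$ and $v_m$ has radius $1/\sin\psi$. Its center is orthogonal to $v_1$ and has norm $\cot\psi$. Hence $\ip{v_m}{e}\le\cot\psi\sin\gamma+1/\sin\psi$. In terms of half-angles, this gives
\[
\psi D_m\le\frac\psi2\cot\frac\psi2\,(1+\sin\gamma)+\psi\Bigl(\frac{1-\sin\gamma}{2}\tan\frac\psi2-\cos\gamma\Bigr)\le1+\sin\gamma .
\]
The last step uses $\frac\psi2\cot\frac\psi2\le1$, $\tan\frac\psi2\le1$ and $1-\sin\gamma\le\cos\gamma$.

For $c>0$, the event $0<z_m^2-z_1^2\le c^2$ forces $|z_m-z_1|\le c$ or $|z_m+z_1|\le c$. Since $|v_m\pm v_1|\ge D_m$, each of these has probability at most $c\sqrt{2/\pi}/D_m$. This proves \eqref{eq:geometry}.

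\emph{Step 2: Upper bounds.} For any weights with $\bar v\ne0$, take $e=\bar v/|\bar v|$. Since $D_1=0$,
\begin{equation}\label{eq:sum}
|\bar v|\le\sqrt V\cos\gamma+\sum_{m\ge2}w_mD_m .
\end{equation}
We also have $\cos\gamma+\mu(1+\sin\gamma)\le\rho_M$.

The EM weights satisfy $\E[\lambda_mp_1/p_m]\le w_m$ by \eqref{eq:kkt}. On the event $z_m^2-z_1^2>c^2$, we have $p_1/p_m>e^{c^2/2}$. Therefore
\[
w_m=\E\lambda_m\le\Prob(z_m^2-z_1^2\le c^2)+e^{-c^2/2}w_m .
\]
For $V>1$, take $c^2=2\log V$. Then \eqref{eq:geometry} and \eqref{eq:sum} give
\[
|\bar v|\le\frac{V}{V-1}\Bigl(\rho_M\sqrt V+4(M-1)\sqrt{\frac{\log V}{\pi}}\Bigr).
\]
This is the upper bound in Theorem~\ref{thm:fixed}.

For the weights \eqref{eq:refit}, let $U$ be an independent exponential variable with mean one. Then
\[
\hat w_m\le\E\min\{1,p_m/p_1\}=\Prob(z_m^2-z_1^2\le2U).
\]
Apply \eqref{eq:geometry} with $c=\sqrt{2U}$, whose mean is $\sqrt{\pi/2}$. Then \eqref{eq:sum} gives $|\bar v|\le\rho_M\sqrt V+2(M-1)$. This is the upper bound in Theorem~\ref{thm:refit}.

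\emph{Step 3: Lower bounds as $V\to\infty$.} Let $\sigma=0$. Take pairwise nonparallel unit vectors $e_1,n_2,\dots,n_M$ orthogonal to $e_0$. For $R\ge2$, set $v_1=\sqrt Ve_1$ and $v_m=\sqrt VRn_m$ for $m\ge2$. Let $P_m$ be the probability that $|z_m|$ is the smallest absolute residual. It does not depend on $V$, and ties have probability zero.

As $V\to\infty$, dominated convergence gives $\hat w_m\to P_m$. For the EM weights, \eqref{eq:kkt} and $p/p_m\le w_m+\sum_{j\ne m}p_j/p_m$ give, for each $\epsilon>0$,
\[
w_m+\epsilon\ge\Prob\Bigl(\sum_{j\ne m}p_j/p_m\le\epsilon\Bigr)\longrightarrow P_m .
\]
Both $(w_m)$ and $(P_m)$ sum to one, so $w_m\to P_m$ as well. In both cases,
\[
\bar v/\sqrt V\longrightarrow P_1e_1+\sum_{m\ge2}RP_m\,n_m .
\]

We now let $R\to\infty$, computing $P_m$ at $V=1$. For $m\ge2$, write $g=g^\perp+(z/R)n_m$ with $g^\perp\perp n_m$. Then
\[
RP_m=\frac1{\sqrt{2\pi}}\int e^{-z^2/(2R^2)}\,\Prob\bigl(|z|<|z_j|\text{ for all }j\ne m\bigm|z\bigr)\,dz .
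\]
For fixed $z$, we have $z_1\to\ip{e_1}{g^\perp}$, and $|z_j|\to\infty$ almost surely for $j\notin\{1,m\}$. Moreover, $|z|<|z_1|$ implies $|z|\le2|\ip{e_1}{g^\perp}|$. By dominated convergence,
\[
RP_m\longrightarrow\frac{2}{\sqrt{2\pi}}\,\E|\ip{e_1}{g^\perp}|=\frac2\pi\sin\phi_m,
\]
where $\phi_m$ is the angle between $n_m$ and $e_1$. In particular, $P_1\to1$.

Finally, let all $n_m$ approach a unit vector $n$ at angle $\phi$ to $e_1$. The ratio of the risk to $V$ then approaches
\[
|e_1+2\mu\sin\phi\;n|^2=1+2\mu^2+2\mu(\sin2\phi-\mu\cos2\phi).
\]
Its maximum over $\phi$ is $1+2\mu^2+2\mu\sqrt{1+\mu^2}=\rho_M^2$. Together with Step~2, this proves the limits in both theorems.

\emph{Step 4: Refitting at fixed $V$.} Take $v_1=\sqrt Ve_1$ and $v_m=Rn_m$, with the $n_m$ as above, and let $R\to\infty$. Under the same substitution, $p_j\to0$ almost surely for $j\notin\{1,m\}$, while $p_1+p_m\le2$. Fatou's lemma gives
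\[
\liminf_{R\to\infty}R\,\hat w_m\ge\frac1{\sqrt{2\pi}}\int\frac{e^{-z^2/2}}2\,dz=\frac12 .
\]
Let the $n_m$ approach a unit vector $n\perp e_1$. Since $|\bar v|\ge\ip{\bar v}{n}$, we obtain $\hat\Psi(M,V)\ge(M-1)^2/4$.
\end{proof}

\end{document}
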